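# How much must an $\ell_p$ ball be enlarged for the MLE to be optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model in $\mathbf R^d$, the maximum likelihood estimator (MLE) over the $\ell_p$ ball with $1<p<2$ can miss the minimax rate by a factor polynomial in $d$. We ask whether this failure survives a constant-factor change of the constraint set, and we find a sharp threshold. Fix $p\in(1,2)$. For any fixed $D<2^{1/p}$, least squares over a compact set lying between the ball and its $D$-fold dilate is no better, in worst-case rate, than the MLE. The same holds for every monotone estimator that takes values in the dilate, does not depend on the noise level, and is consistent as the noise vanishes. At $D=2^{1/p}$, an explicit convex body in this range has a minimax rate-optimal MLE at all noise levels simultaneously. We determine the best competitive ratio for every $D\in[1,2^{1/p}]$, up to constants depending on $p$. Finally, the unit ball of any sign- and permutation-invariant norm lies in a convex body at most twice as large, projection onto which is rate-optimal at all noise levels for means in the original ball. The factor two is best possible.

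## 1 Introduction

Let $T\subset\mathbf R^d$ be compact, with $d\ge2$. We observe
$$
Y=\theta+\sigma\xi,\qquad \theta\in T,\qquad \xi\sim\mathsf N(0,I_d),
$$
and estimate $\theta$ in squared Euclidean loss. The benchmark is the minimax risk
$$
\mathcal M(T,\sigma)=\inf_{\hat\theta}\sup_{\theta\in T}\mathbf E\|\hat\theta(Y)-\theta\|_2^2 .
$$
The MLE is the Euclidean projection $\Pi_T(Y)$, which needs no knowledge of $\sigma$.

### 1.1 The failure of the MLE

Let $\mathsf B_p$ be the unit ball of $\ell_p^d$. Fix $p\in(1,2)$ and put $q=p/(p-1)$. Aolaritei, Jordan, Pathak and Ulichney [2] showed that, for large $d$ and $\sigma\ge d^{-1/p}$, the worst-case risk of the MLE over $\mathsf B_p$ has order $\min\{1,\sigma d^{1/q}\}$. At $\sigma=d^{-1/q}$ this exceeds the minimax risk by a factor of order
$$
\Gamma_d:=\bigg(\frac{d^{1/q}}{\sqrt{\log(ed)}}\bigg)^{2-p}.
$$
Their explanation is that the signal and the noise compete for a single $\ell_p$ budget. The MLE shrinks a sparse signal in order to pay for a dense fit to the noise.

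The minimax rate changes by at most a constant factor if $\mathsf B_p$ is replaced by a set $K$ with
$$
\mathsf B_p\subset K\subset D\,\mathsf B_p, \tag{1}
$$
where the *distortion* $D$ is a constant. Dilating the ball only rescales the problem, but other choices of $K$ might behave differently. This raises the question:

> *For which $D$ does the lower bound of [2] hold for every set $K$ satisfying (1)?*

### 1.2 Overview of our results

For a compact set $K\supset T$, define
$$
\mathcal R(K;T,\sigma)=\sup_{\theta\in T}\mathbf E\|\Pi_K(Y)-\theta\|_2^2,
\qquad
\mathfrak C(K;T)=\sup_{\sigma>0}\frac{\mathcal R(K;T,\sigma)}{\mathcal M(T,\sigma)} .
$$
When $K$ is not convex, $\Pi_K$ is any measurable choice of nearest point. The quantities $\mathcal R^{\mathsf{MLE}}(K,\sigma):=\mathcal R(K;K,\sigma)$ and $\mathfrak C^{\mathsf{MLE}}(K):=\mathfrak C(K;K)$ are the worst-case risk and the competitive ratio of the MLE in the model $K$.

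Theorem 1 shows that, for $p\in(1,2)$ and $1\le D\le2^{1/p}$,
$$
\inf_{K\text{ satisfying (1)}}\mathfrak C^{\mathsf{MLE}}(K)\ \asymp_p\ 1+(2-D^p)^p\,\Gamma_d .
$$
Thus the full polynomial loss persists for each fixed $D<2^{1/p}$, and it disappears at $D=2^{1/p}$. In particular, rate-optimality of the MLE is not preserved by passing to an equivalent norm.

Theorem 2 shows that below the threshold nothing is gained in rate at any noise level, even within a much larger class of estimators. Theorem 3 shows that, for means in the unit ball of any symmetric norm, some set of distortion at most $2$ has a rate-optimal projection.

### 1.3 Organization and notation

**Organization.** Section 2 states the results, Section 3 discusses them, and Section 4 contains the proofs. Two auxiliary lemmas are proved in the appendix.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and subscripts indicate any further dependence. The vector $x^*$ is the nonincreasing rearrangement of $(|x_i|)_i$. We write $x_J$ for the restriction of $x$ to the coordinates in $J$, and similarly $x_{\le k}$ and $x_{>k}$. The operations $\vee,\wedge$ and inequalities between vectors are coordinatewise. We set $\lambda_i=\sqrt{\log(ed/i)}$.

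A *symmetric body* is the unit ball $T$ of a norm $\|\cdot\|_T$ that is invariant under permutations and sign changes of the coordinates. Such a body contains $y$ whenever it contains some $x$ with $y^*\le x^*$. Its Euclidean radius is $\operatorname{rad}(T)$.

## 2 Main results

### 2.1 The threshold for $\ell_p$ balls

**The minimax rate.** For $p\in(1,2)$ it is known [8], [10, Theorem 11.7] that
$$
\mathcal M(\mathsf B_p,\sigma)\asymp
\begin{cases}
\sigma^2d, & \sigma\le d^{-1/p},\\
\min\big\{1,\ (\sigma^2\log(ed\sigma^p))^{1-p/2}\big\}, & \sigma\ge d^{-1/p}.
\end{cases} \tag{2}
$$
We use two consequences:
$$
\mathcal M(\mathsf B_p,\sigma)\lesssim(\sigma^2\log(ed))^{1-p/2}\ \text{ for all }\sigma>0,
\qquad
\mathcal M(\mathsf B_p,\sigma)\gtrsim d^{1-2/p}\ \text{ for }\sigma\ge d^{-1/p}. \tag{3}
$$

**Theorem 1 (Distortion versus competitive ratio).** *Let $p\in(1,2)$, $d\ge2$ and $D\in[1,2^{1/p}]$. Put $\eta=2-D^p\in[0,1]$.*

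*(i) Every compact set $K$ satisfying (1), convex or not, obeys*
$$
\mathfrak C^{\mathsf{MLE}}(K)\ \gtrsim\ \mathfrak C(K;\mathsf B_p)\ \gtrsim_p\ 1+\eta^p\,\Gamma_d .
$$

*(ii) The symmetric body $K_D$ defined in (6) below satisfies (1). Its Hausdorff distance from $\mathsf B_p$ is $O_p(d^{1/2-1/p})$. For every $\sigma>0$,*
$$
\mathcal R^{\mathsf{MLE}}(K_D,\sigma)\ \lesssim_p\ \mathcal M(\mathsf B_p,\sigma)+\min\{\eta^2,\ \eta\,\sigma d^{1/q}\}. \tag{4}
$$
*Consequently, $\mathfrak C^{\mathsf{MLE}}(K_D)\lesssim_p1+\eta^p\,\Gamma_d$.*

See Sections 4.1 and 4.5 for the proof.

At $D=1$ the theorem gives the competitive ratio of the original MLE. At $D=2^{1/p}$ it gives a model whose MLE is rate-optimal at every noise level. The transition is narrow: a bounded ratio is achievable exactly when $\eta=O(\Gamma_d^{-1/p})$, which is polynomially small in $d$.

The next result goes beyond projections. A map $\hat\theta:\mathbf R^d\to\mathbf R^d$ is *monotone* if
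$$
\langle\hat\theta(y)-\hat\theta(y'),\,y-y'\rangle\ge0\qquad\text{for all }y,y'.
$$
Every global minimizer of $\|y-x\|_2^2+f(x)$ is monotone in $y$, whether or not the penalty $f$ is convex. This follows by adding the optimality inequalities at $y$ and $y'$. Averages of monotone maps are also monotone.

**Theorem 2 (No gain below the threshold).** *Fix $p\in(1,2)$ and $D\in[1,2^{1/p})$. Let $\hat\theta:\mathbf R^d\to D\mathsf B_p$ be a measurable monotone map that does not depend on $\sigma$. Suppose that, for each $\theta\in\mathsf B_p$, we have $\hat\theta(\theta+\sigma\xi)\to\theta$ in probability as $\sigma\to0$. Then, for every $\sigma\ge d^{-1/p}$,*
$$
\sup_{\theta\in\mathsf B_p}\mathbf E\|\hat\theta(Y)-\theta\|_2^2\ \gtrsim_{p,D}\ \min\{1,\sigma d^{1/q}\}.
$$

See Section 4.2 for the proof.

The theorem covers $\Pi_K$ for every compact $K$ satisfying (1). The MLE attains the bound, so it has the best rate in this class of estimators.

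Neither the range condition nor monotonicity can be dropped. With $K=K_{2^{1/p}}$, the map $\Pi_K$ is monotone and rate-optimal. The composition $\Pi_{\mathsf B_p}\circ\Pi_K$ takes values in $\mathsf B_p$ and is also rate-optimal, since the second projection cannot increase the error.

### 2.2 The construction, and general symmetric norms

Define $g_1>\dots>g_d>0$ by
$$
\mathbf P\{|\xi_1|>g_i\}=\exp\Big(-\sum_{l=i}^d\frac1l\Big).
$$
The vector $g$ is a deterministic approximation of $\xi^*$. Let $g^{(j)}=(g_i\wedge g_j)_{i\le d}$ be its version clipped at height $g_j$. For a symmetric body $T$, set
$$
W_j=\max_{x\in T}\langle g^{(j)},x\rangle,
\qquad
S(T)=\big\{x:\ \langle g^{(j)},x^*\rangle\le W_j\ \text{ for }j=1,\dots,d\big\}. \tag{5}
$$
The set $S(T)$ is an intersection of $d$ sorted-$\ell_1$ balls. It is therefore a symmetric body, and it contains $T$.

For each $k$, fix a maximizer $t^{(k)}\in T$ of $\langle g^{(k)},\cdot\rangle$ that is nonnegative, nonincreasing, and constant on its first $k$ coordinates. One is obtained from any maximizer by rearranging and then averaging the first $k$ coordinates.

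For $T=\mathsf B_p$ we have $W_k=\|g^{(k)}\|_q$ and $t^{(k)}_i=(g^{(k)}_i/W_k)^{q-1}$. The body in Theorem 1 is
$$
K_D=S(\mathsf B_p)\ \cap\ D\mathsf B_p\ \cap\ (\mathsf B_p+\rho\,\mathsf B_2),
\qquad \rho=\max_{k\le d/2}\|t^{(k)}\|_2 . \tag{6}
$$

For a general symmetric body, the role of $2^{1/p}$ is played by
$$
D(T)=\max\{\|u+v\|_T:\ u,v\in T\text{ have disjoint supports}\}\in[1,2].
$$

**Theorem 3 (Distortion two suffices for symmetric norms).** *There is an absolute constant $C$ with the following property. For every $d\ge2$ and every symmetric body $T\subset\mathbf R^d$, the body $K=S(T)\cap D(T)\,T$ satisfies $T\subset K\subset2T$ and*
$$
\sup_{\theta\in T}\mathbf E\|\Pi_K(Y)-\theta\|_2^2\le C\,\mathcal M(T,\sigma)\qquad\text{for all }\sigma>0 .
$$
*Conversely, for every $D\in[1,2)$ there are symmetric bodies $T_d\subset\mathbf R^d$ such that the infimum of $\mathfrak C(K;T_d)$, over compact $K$ with $T_d\subset K\subset DT_d$, grows polynomially in $d$.*

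See Section 4.4 for the proof. Here the mean ranges over $T$, whereas in Theorem 1(ii) it ranges over the whole enlarged body.

### 2.3 Overview of the proofs

**Lower bounds.** Since $K\supset\mathsf B_p$, least squares has access to a point whose inner product with the noise is $\|\xi\|_q$. An accurate estimate must fit the noise almost as well, and this costs nearly one unit of $\|\cdot\|_p^p$ away from the support of a sparse signal. The signal costs another unit. Hence $D^p$ must be close to $2$ or larger.

**Upper bounds.** The constraints in (5) limit how well any point of $K$ can fit the noise. We show that the $k$ largest coordinates of any signal can be completed to a point that reaches one of these limits. The estimator then has no reason to move far from that point. The precise statement is deterministic.

**Proposition 1 (Completion).** *Let $T$ be a symmetric body, $\theta\in T$, $\xi\in\mathbf R^d$ and $1\le k\le d$. Put $u=(\theta_1^*,\dots,\theta_k^*,0,\dots,0)$ and $t=t^{(k)}$. There exist $\alpha\in[0,1]$, an index $j\le k$ and a signed permutation matrix $P$ such that $x=u\vee\alpha t$ and $\nu=Pg^{(j)}$ satisfy:*

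*(i) $x\in S(T)$, and $Px$ maximizes $\langle\nu,\cdot\rangle$ over $S(T)$;*

*(ii) $\|Pu-\theta\|_2=\|\theta^*_{>k}\|_2$;*

*(iii) $\|\nu-\xi\|_2\le2\|g_{\le k}\|_2+2\|\xi^*-g\|_2$.*

The index $k$ appears only in the analysis. This is why one body serves all noise levels.

## 3 Discussion

### 3.1 Consequences

**Several observations.** Averaging $n$ independent observations with unit noise gives our model with $\sigma=n^{-1/2}$. Take $d=\lceil e^{\sqrt n}\rceil$, as in an example of [2]. For fixed $D<2^{1/p}$, every estimator covered by Theorem 2 has worst-case risk bounded away from zero. The MLE over $K_{2^{1/p}}$ attains the minimax rate $n^{-(2-p)/4}$.

**Polynomial risk reversal.** Take $K=K_{2^{1/p}}$ and $\sigma=d^{-1/q}$. Theorems 1 and 2, together with (3), give
$$
\mathcal R^{\mathsf{MLE}}(\mathsf B_p,\sigma)\ \gtrsim_p\ \Gamma_d\,\mathcal R^{\mathsf{MLE}}(K,\sigma).
$$
Thus the larger model has polynomially smaller worst-case MLE risk, although the Hausdorff distance between the two models tends to zero.

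### 3.2 Connections with prior work

**Suboptimality of the MLE.** Chatterjee [6] characterized the risk of convex least squares and gave a set on which it is suboptimal. Prasadan and Neykov [13] gave criteria for optimality and showed that $\ell_p$ balls with $1<p<2$ fail at a particular noise level. The closest work is [2], which identified the range of failure. We use its sparse hard instances and its explanation of the failure. Shang [14] recently obtained instance-specific rates for $\ell_p$ ellipsoids. The proofs in [2, 14] use the Lagrange conditions of the specific constraint, which are unavailable for an arbitrary $K$ satisfying (1).

**Changing the constraint set.** Al-Ghattas [1] showed that enlarging a convex constraint can strictly reduce the worst-case risk when the noise is large. Section 3.1 shows that the reduction can be polynomial in $d$, for unit balls of equivalent symmetric norms.

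Pathak and Zhivotovskiy [12] showed that least squares over a suitable covering is rate-optimal. Such a covering depends on $\sigma$, whereas our bodies do not. They also expressed the Gaussian width of a convex set as an integral of projection errors over noise levels. Inequality (7) below is a dyadic, one-sided form of that idea which needs no convexity.

**Symmetric norms and sorted penalties.** The entropy of symmetric bodies was determined by Edmunds and Netrusov [9]. Neykov [11] used their result to analyze a polynomial-time estimator that is minimax up to a logarithm, for a known noise level and sub-Gaussian noise. Sorted-$\ell_1$ norms with Gaussian quantile weights come from SLOPE [4, 16, 3], and square-root variants adapt to $\sigma$ [15, 7]. We therefore do not claim that adaptive estimation is itself new. The new content is that one projection achieves it, and the exact distortion this requires.

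### 3.3 Scope

The constants in Theorems 1 and 2 are not uniform in $p$. The constant $D(T)$ is sufficient for every symmetric body but is not always necessary: for $p\ge2$, the MLE over $\mathsf B_p$ is already rate-optimal [2]. We leave open whether bounded distortion suffices for arbitrary convex bodies, and whether the bound in Theorem 3 can always be extended to all $\theta\in K$ with bounded distortion.

## 4 Proofs

### 4.1 Proof of Theorem 1(i)

Since $K\subset2\mathsf B_p$, we have
$$
\mathcal M(K,\sigma)\le4\mathcal M(\mathsf B_p,\sigma/2)\lesssim\mathcal M(\mathsf B_p,\sigma).
$$
This gives the first inequality. Write $\mathfrak c=\mathfrak C(K;\mathsf B_p)$, so that $\mathfrak c\ge1$. We may assume that $\mathfrak c<\infty$ and $\eta>0$. By (3),
$$
\mathbf E\|\Pi_K(e_1+s\xi)-e_1\|_2^2\le A\,s^{2-p}\quad\text{for all }s>0,
\qquad\text{where } A\asymp\mathfrak c\,(\log(ed))^{1-p/2}.
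$$
Fix $\sigma>0$. For $j\ge0$, put
$$
\sigma_j=2^j\sigma,\qquad v_j=\Pi_K(e_1+\sigma_j\xi),\qquad \varepsilon_j=\|v_j-e_1\|_2 .
$$

**Step 1: an accurate projection fits the noise.** For any $z\in K$, expanding the inequality $\|e_1+\sigma_j\xi-v_j\|_2^2\le\|e_1+\sigma_j\xi-z\|_2^2$ gives
$$
\langle\xi,z-v_j\rangle\le\frac{\|z-e_1\|_2^2}{2\sigma_j}.
$$
Taking $z=v_{j+1}$ yields $\langle\xi,v_{j+1}-v_j\rangle\le\varepsilon_{j+1}^2/\sigma_{j+1}$. Taking $z$ to be the maximizer of $\langle\xi,\cdot\rangle$ over $\mathsf B_p$ yields $\langle\xi,v_j\rangle\ge\|\xi\|_q-2/\sigma_j$. We sum the first inequality over $j$ and pass to the limit using the second, obtaining
$$
\|\xi\|_q-\langle\xi,v_0\rangle\le\sum_{j\ge1}\frac{\varepsilon_j^2}{\sigma_j}. \tag{7}
$$

**Step 2: the distortion limits the fit.** By convexity, the first coordinate of $v_0$ satisfies $|v_{0,1}|^p\ge1-p\varepsilon_0$. Since $\|v_0\|_p^p\le2-\eta$, the remaining coordinates have $\ell_p$ norm at most
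$$
(1-\eta+p\varepsilon_0)^{1/p}\le1-\eta/p+\varepsilon_0 .
$$
Also $\xi_1v_{0,1}\le\xi_1+\varepsilon_0\|\xi\|_q$. Hölder's inequality therefore gives
$$
\langle\xi,v_0\rangle\le\xi_1+(1-\eta/p+2\varepsilon_0)\|\xi\|_q . \tag{8}
$$

**Completing the proof.** Combining (7) and (8),
$$
\frac\eta p\|\xi\|_q\le\xi_1+2\varepsilon_0\|\xi\|_q+\sum_{j\ge1}\frac{\varepsilon_j^2}{\sigma_j}.
$$
We have
$$
\mathbf E\|\xi\|_q\ge d^{1/q-1}\,\mathbf E\|\xi\|_1\gtrsim d^{1/q},
\qquad
(\mathbf E\|\xi\|_q^2)^{1/2}\le(\mathbf E\|\xi\|_q^q)^{1/q}\lesssim_pd^{1/q}.
$$
Since $p>1$, we also have $\sum_{j\ge1}\sigma_j^{1-p}\lesssim_p\sigma^{1-p}$. Taking expectations and applying Cauchy–Schwarz,
$$
\eta\lesssim_p\sqrt{A\sigma^{2-p}}+A\sigma^{1-p}d^{-1/q}.
$$
Choose $\sigma=\eta d^{-1/q}$ and set $X=A\eta^{-p}d^{-(2-p)/q}$. The last display becomes $1\lesssim_p\sqrt X+X$, so $X\gtrsim_p1$. Since $X\asymp\mathfrak c/(\eta^p\Gamma_d)$, the claim follows. ∎

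### 4.2 Proof of Theorem 2

For $x\in\mathsf B_p$, consistency provides points $y_m\to x$ with $\hat\theta(y_m)\to x$. Monotonicity then gives
$$
\langle\hat\theta(y)-x,\ y-x\rangle\ge0\qquad\text{for all }x\in\mathsf B_p,\ y\in\mathbf R^d. \tag{9}
$$
Put $\eta=2-D^p>0$ and $G=\sigma d^{1/q}$. Let $\kappa\in(0,1/2]$ be a constant, chosen below in terms of $p$ and $\eta$.

**The signal.** Let $k=\lceil(\kappa G)^{-p/(2-p)}\rceil$ and $r^2=k^{1-2/p}$. Then
$$
\tfrac12\min\{1,\kappa G\}\le r^2\le\kappa G,
\qquad
\frac kd\le\frac1d+(\kappa\sigma d^{1/p})^{-p/(2-p)} .
$$
Choose $L=L(p,\kappa)\ge1/\kappa$ so large that $k\le\kappa^qd$ whenever $d\ge L$ and $\sigma d^{1/p}\ge L$.

If either of these two conditions fails, then $\min\{1,G\}\le Ld^{1-2/p}$. In that case the theorem follows from the minimax lower bound in (3). So assume that both hold.

Let $J=\{1,\dots,k\}$, and let $\theta$ equal $k^{-1/p}$ on $J$ and zero elsewhere. Then $\|\theta\|_p=1$ and $\|\theta\|_2^2=\|\theta\|_q=r^2$.

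**The competitor.** Let $Z=\|\xi_{J^c}\|_q$. Define $a_i=\operatorname{sign}(\xi_i)(|\xi_i|/Z)^{q-1}$ for $i\notin J$, and $a_i=0$ for $i\in J$. Then
$$
\|a\|_p=1,\qquad\langle a,\xi\rangle=Z,\qquad\langle a,\theta\rangle=0,\qquad\|a\|_2^2\le\|a\|_q .
$$
Write $v=\hat\theta(Y)$, $h=\|v_J\|_p$ and $b=\|v_{J^c}\|_p$. Inequality (9) with $x=a$ reads
$$
0\le\langle v,\theta\rangle+\sigma\langle v,\xi\rangle-\langle v,a\rangle-\sigma Z+\|a\|_2^2 .
$$
By Hölder's inequality and $\|v\|_p\le2$,
$$
\sigma Z(1-b)\le2r^2+2\sigma\|\xi_J\|_q+3\|a\|_q . \tag{10}
$$

**A good event.** By Markov's inequality, with probability at least $1/2$ the following three statements hold:

- at least half of the coordinates in $J^c$ have $|\xi_i|\ge1/10$;
- $\|\xi_J\|_q^q\lesssim_pk$;
- $\sum_i|\xi_i|^{q(q-1)}\lesssim_pd$.

On this event, using $k\le\kappa^qd\le d/2$, we get
$$
\sigma Z\gtrsim G,\qquad
\sigma\|\xi_J\|_q\lesssim_p\kappa G,\qquad
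\|a\|_q\lesssim_pd^{1/q-1/p}=\frac G{\sigma d^{1/p}}\le\kappa G .
$$
Hence (10) gives $b\ge1-C_p\kappa$. Choose $\kappa$ so small that this forces $b^p\ge1-\eta/2$.

Since $h^p+b^p\le2-\eta$, we obtain $h^p\le1-\eta/2$, and so $h\le1-\eta/4$. Therefore
$$
r\,\|v-\theta\|_2\ge\langle\theta-v,\theta\rangle\ge(1-h)r^2\ge\eta r^2/4 .
$$
The risk at $\theta$ is thus at least $\eta^2r^2/32\gtrsim_{p,D}\min\{1,G\}$. ∎

### 4.3 Proof of Proposition 1

Let $J$ index $k$ largest coordinates of $|\theta|$. Let $P$ send positions $1,\dots,k$ to $J$, in decreasing order of $|\theta_i|$ and with the signs of $\theta$. Let it send the remaining positions to $J^c$, in decreasing order of $|\xi_i|$ and with the signs of $\xi$. Then $Pu$ agrees with $\theta$ on $J$ and vanishes elsewhere, which proves (ii).

**Proof of (i).** The vectors $u\vee\alpha t$ are nonnegative and nonincreasing, and $u\in T\subset S(T)$. Let $\alpha$ be the largest number in $[0,1]$ for which $x=u\vee\alpha t$ lies in $S(T)$. We claim that
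$$
\langle g^{(j)},x\rangle=W_j\qquad\text{for some }j\le k. \tag{11}
$$
If $\alpha=1$, then $x\ge t$, so (11) holds with $j=k$.

If $\alpha<1$, then by continuity some constraint $j$ in (5) is tight at $x$. Suppose that $j>k$. Then
$$
\frac{g_k}{g_j}\,g^{(j)}_i=g^{(k)}_i\quad\text{for }i\le k,
\qquad
\frac{g_k}{g_j}\,g^{(j)}_i\ge g^{(k)}_i\quad\text{for }i>k .
$$
Moreover, $x_i-t_i\le0$ for $i>k$. Comparing term by term,
$$
\langle g^{(k)},x-t\rangle\ \ge\ \frac{g_k}{g_j}\langle g^{(j)},x-t\rangle
\ =\ \frac{g_k}{g_j}\big(W_j-\langle g^{(j)},t\rangle\big)\ \ge\ 0 .
$$
Since $\langle g^{(k)},t\rangle=W_k$, constraint $k$ is tight as well. This proves (11).

For any $z\in S(T)$, the rearrangement inequality now gives
$$
\langle\nu,z\rangle\le\langle g^{(j)},z^*\rangle\le W_j=\langle\nu,Px\rangle .
$$

**Proof of (iii).** Let $\zeta=(\xi_{J^c})^*\in\mathbf R^{d-k}$. Since only $k$ coordinates were removed, $\zeta_i\ge\xi^*_{k+i}$ for every $i$. Using $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$,
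$$
\|\xi_J\|_2^2+\|\zeta-\xi^*_{>k}\|_2^2\le\|\xi_J\|_2^2+\|\zeta\|_2^2-\|\xi^*_{>k}\|_2^2=\|\xi^*_{\le k}\|_2^2 .
$$
Because $j\le k$, the last $d-k$ coordinates of $P^{-1}\nu$ form the vector $g_{>k}$. Those of $P^{-1}\xi$ form $\zeta$. The triangle inequality gives
$$
\|\nu-\xi\|_2\le\|g_{\le k}\|_2+\|\xi^*_{\le k}\|_2+\|\xi^*_{>k}-g_{>k}\|_2\le2\|g_{\le k}\|_2+2\|\xi^*-g\|_2 . \qquad∎
$$

### 4.4 Proof of Theorem 3

We need three lemmas. The first two are proved in the appendix.

**Lemma 1.** *We have $g_i\le\sqrt2\,\lambda_i$ for all $i$, and $g_i\ge1/2$ for $i\le d/2$. For every $k$,*
$$
\|g_{\le k}\|_2^2\le4k\lambda_k^2,\qquad \mathbf E\|\xi^*-g\|_2^2\le\frac\pi2\,k\lambda_k^2 .
$$

**Lemma 2.** *For every symmetric body $T$ and every $\sigma>0$, at least one of the following holds:*

*(a) $\min\{\sigma^2d,\operatorname{rad}(T)^2\}\lesssim\mathcal M(T,\sigma)$;*

*(b) for some $1\le k\le d/2$,*
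$$
\sigma^2k\lambda_k^2+\|t^{(k)}\|_2^2+\max_{x\in T}\|x^*_{>k}\|_2^2\lesssim\mathcal M(T,\sigma).
$$

**Lemma 3.** *Let $K$ be closed and convex, and let $z\in K$. Suppose that $\langle\nu,z'-z\rangle\le\Delta$ for all $z'\in K$. Then*
$$
\|\Pi_K(\theta+\sigma\xi)-\theta\|_2\le2\|z-\theta\|_2+\sigma\|\nu-\xi\|_2+\sqrt{\sigma\Delta}.
$$

*Proof.* Let $z'=\Pi_K(z+\sigma\nu)$. The variational inequality for projections gives
$$
\|z'-z\|_2^2\le\sigma\langle\nu,z'-z\rangle\le\sigma\Delta .
$$
Nonexpansiveness gives $\|\Pi_K(\theta+\sigma\xi)-z'\|_2\le\|\theta-z\|_2+\sigma\|\xi-\nu\|_2$. The triangle inequality finishes the proof. ∎

**A risk bound.** Let $K$ be closed and convex with $T\subset K\subset2T$. In case (a) of Lemma 2, nonexpansiveness and the diameter bound give
$$
\mathcal R^{\mathsf{MLE}}(K,\sigma)\le\min\{\sigma^2d,\,16\operatorname{rad}(T)^2\}\lesssim\mathcal M(T,\sigma). \tag{12}
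$$

In case (b), assume also that $K\subset S(T)$. Apply Proposition 1 to $\theta\in T$ with the given $k$. Suppose that, for every $\xi$, there is a vector $x'$ with
$$
u\le x'\le x,\qquad Px'\in K,\qquad\langle g^{(j)},x-x'\rangle\le\Delta, \tag{13}
$$
where $\Delta$ is deterministic.

By Proposition 1(i), Lemma 3 applies with $z=Px'$. Since $0\le x'-u\le t$, part (ii) gives $\|z-\theta\|_2\le\|t\|_2+\|\theta^*_{>k}\|_2$. Part (iii) and Lemma 1 give $\mathbf E\|\nu-\xi\|_2^2\lesssim k\lambda_k^2$. Hence (b) yields
$$
\mathbf E\|\Pi_K(Y)-\theta\|_2^2\lesssim\mathcal M(T,\sigma)+\sigma\Delta . \tag{14}
$$

**Completing the proof.** Let $K=S(T)\cap D(T)\,T$. Case (a) is settled by (12).

In case (b), $x=u\vee\alpha t$ is the sum of a restriction of $u$ and a restriction of $\alpha t$ to complementary sets of coordinates. Both restrictions lie in $T$, so $x\in D(T)\,T$. Therefore (13) holds with $x'=x$ and $\Delta=0$, and (14) gives the upper bound.

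For the converse, choose $p\in(1,2)$ with $2^{1/p}>D$, and apply Theorem 1(i) to $T_d=\mathsf B_p$. ∎

### 4.5 Proof of Theorem 1(ii)

**Geometry of $K_D$.** Each of the three sets in (6) is a symmetric body containing $\mathsf B_p$. Hence $K_D$ is a symmetric body satisfying (1).

By Lemma 1, for every $s>0$,
$$
\sum_ig_i^s\le2^{s/2}\,d\int_0^1\big(\log(e/y)\big)^{s/2}\,dy\lesssim_sd .
$$
Also $W_k\ge\frac12\lfloor d/2\rfloor^{1/q}$ for $k\le d/2$. The formula for $t^{(k)}$ therefore gives
$$
\rho\lesssim_pd^{1/2-1/p},\qquad\|g\|_q\lesssim_pd^{1/q}. \tag{15}
$$
This proves the bound on the Hausdorff distance.

**Reductions.** If $\sigma\le d^{-1/p}$, the risk is at most $\sigma^2d\lesssim\mathcal M(\mathsf B_p,\sigma)$. Case (a) of Lemma 2 is covered by (12). So assume that $\sigma\ge d^{-1/p}$ and that case (b) holds.

For each $\xi$, the map
$$
\theta\mapsto\|\Pi_{K_D}(\theta+\sigma\xi)-\theta\|_2
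$$
is $2$-Lipschitz. Every point of $K_D$ is within distance $\rho$ of $\mathsf B_p$, and $\rho^2\lesssim_p\mathcal M(\mathsf B_p,\sigma)$ by (3) and (15). It therefore suffices to bound the risk at $\theta\in\mathsf B_p$.

Put $\gamma=(1-\eta)^{1/p}$. Then $1-\gamma\le\eta$ and $1+\gamma^p=D^p$. We obtain the two terms of the minimum in (4) separately.

**Shrinking the signal.** Apply Proposition 1 to $\gamma\theta$, so that $\|u\|_p\le\gamma$. Then
$$
\|x\|_p^p\le\gamma^p+1=D^p,\qquad\|x-u\|_2\le\|t\|_2\le\rho .
$$
Hence $x\in K_D$, and (13) holds with $x'=x$ and $\Delta=0$. By (14), the risk at $\gamma\theta$ is $O(\mathcal M(\mathsf B_p,\sigma))$. Since $\|\theta-\gamma\theta\|_2\le\eta$, the Lipschitz property shows that the risk at $\theta$ is $O(\mathcal M(\mathsf B_p,\sigma)+\eta^2)$.

**Shrinking the completion.** Apply Proposition 1 to $\theta$ itself, and set $x'=u\vee\gamma\alpha t$. Since $u\le x'\le x$, we have $x'\in S(\mathsf B_p)$ and $\|x'-u\|_2\le\rho$. Also $\|x'\|_p^p\le1+\gamma^p=D^p$. Thus $x'\in K_D$.

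As $0\le x-x'\le\eta t$, Hölder's inequality shows that (13) holds with $\Delta=\eta\|g\|_q$. By (14) and (15), the risk at $\theta$ is $O_p(\mathcal M(\mathsf B_p,\sigma)+\eta\sigma d^{1/q})$. This proves (4).

**The competitive ratio.** Write $\mathcal M=\mathcal M(\mathsf B_p,\sigma)$ and $X=\min\{\eta^2,\eta\sigma d^{1/q}\}$. Since $\mathcal M(K_D,\sigma)\ge\mathcal M$, it remains to bound $X/\mathcal M$ for $\sigma\ge d^{-1/p}$.

If the minimum in (2) equals $1$, then $X/\mathcal M\lesssim1$. Otherwise
$$
\mathcal M\asymp\sigma^{2-p}(\log(eN))^{1-p/2},\qquad N=d\sigma^p\ge1 .
$$
Put $\beta=(2-p)/(2p)$, and distinguish two cases.

If $N\ge d^\beta$, then $\log(eN)\ge\beta\log(ed)$. Moreover,
$$
X\le(\eta^2)^{p-1}(\eta\sigma d^{1/q})^{2-p}=\eta^p\sigma^{2-p}d^{(2-p)/q}.
$$
Hence $X/\mathcal M\lesssim_p\eta^p\Gamma_d$.

If $N<d^\beta$, then
$$
X/\mathcal M\lesssim\eta N^{1/q}\le\eta d^{\beta/q}\le1+\eta^pd^{(2-p)/(2q)}\lesssim_p1+\eta^p\Gamma_d . \qquad∎
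$$

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 1

We use Rényi's representation of exponential order statistics, as in [5]. Define $Q$ by $\mathbf P\{|\xi_1|>Q(s)\}=e^{-s}$. Then $g_i=Q(H_i)$, where $H_i=\sum_{l=i}^d1/l$.

The Gaussian tail bound gives $Q(s)\le\sqrt{2s}$. Since $H_i\le\lambda_i^2$, we get $g_i\le\sqrt2\,\lambda_i$. For $i\le d/2$ we have $H_i\ge\log2$. So $g_i$ is at least the median of $|\xi_1|$, which exceeds $1/2$.

Using $k!\ge(k/e)^k$,
$$
\|g_{\le k}\|_2^2\le2\big(k\log(ed)-\log k!\big)\le2k(\lambda_k^2+1)\le4k\lambda_k^2 .
$$

The derivative $Q'(s)$ is the Gaussian Mills ratio at $Q(s)$, so it is at most $\sqrt{\pi/2}$. Write $|\xi_i|=Q(E_i)$ with independent standard exponential variables $E_i$. By Rényi's representation, $E_i^*$ has mean $H_i$ and variance $\sum_{l=i}^dl^{-2}$. Therefore
$$
\mathbf E\|\xi^*-g\|_2^2\le\frac\pi2\sum_{i=1}^d\sum_{l=i}^d\frac1{l^2}=\frac\pi2H_1\le\frac\pi2\lambda_1^2\le\frac\pi2\,k\lambda_k^2 .
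$$
The last step holds because $k\log(ed/k)$ is nondecreasing on $[1,d]$. ∎

### A.2 Proof of Lemma 2

**A minimax lower bound.** We first use a standard independent-blocks prior (compare [10]) to show that
$$
\mathcal M(T,\sigma)\gtrsim\sum_{i=1}^d(x_i^*\wedge\sigma\lambda_i)^2\qquad\text{for every }x\in T. \tag{16}
$$
Put $z_i=x_i^*\wedge\sigma\lambda_i$, which is a nonincreasing sequence. For $i\le\lceil d/2\rceil$, choose disjoint blocks of coordinates of sizes $s_i=\lceil\frac18\sqrt{d/i}\,\rceil$. This is possible because
$$
\sum_is_i\le\lceil d/2\rceil+d/4\le d .
$$
Since $\log(2s_i)\gtrsim\lambda_i^2$, there is an absolute constant $c\in(0,1]$ such that $a_i=cz_i$ satisfies $a_i^2\le\frac12\sigma^2\log(2s_i)$.

Independently in each block $i$, place one spike of size $a_i$, with uniform position and sign. The resulting prior is supported on $T$.

Within block $i$ there are $2s_i$ hypotheses, separated by at least $\sqrt2\,a_i$. Each has Kullback–Leibler divergence at most $\frac14\log(2s_i)$ from the zero-mean model. If $s_i\ge2$, Fano's inequality bounds the average testing error below by $1/4$. If $s_i=1$, the optimal testing error is $\mathbf P\{\xi_1>a_i/\sigma\}\ge1/4$.

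The Bayes risk in block $i$ is therefore at least $a_i^2/8$. Bayes risks add over independent blocks, and $\sum_{i\le\lceil d/2\rceil}z_i^2\ge\frac12\|z\|_2^2$. This proves (16).

**The choice of $k$.** Let
$$
\tau_i=\max_{x\in T}\frac1i\sum_{l\le i}x_l^* .
$$
Then $x_i^*\le\tau_i$ for every $x\in T$. By averaging over permutations, $T$ contains the vector with $i$ coordinates equal to $\tau_i$ and the rest zero.

Let $m$ be the largest index with $\tau_m>\sigma\lambda_m$, and set $m=0$ if there is none. By (16),
$$
\max_{x\in T}\|x^*_{>m}\|_2^2\lesssim\mathcal M(T,\sigma),
\qquad\text{and}\qquad
\sigma^2m\lambda_m^2\lesssim\mathcal M(T,\sigma)\ \text{ if }m\ge1 .
$$
If $m=0$, the first bound gives (a). If $m\ge1$ and $m+1>d/2$, then $m>d/4$, and the second bound gives (a).

In the remaining case, take $k=m+1\le d/2$. Then $k\lambda_k^2\le2m\lambda_m^2$. The first $k$ coordinates of $t^{(k)}$ all equal its $k$th coordinate, which is at most $\tau_k\le\sigma\lambda_k$. Hence
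$$
\|t^{(k)}\|_2^2\le\sigma^2k\lambda_k^2+\max_{x\in T}\|x^*_{>k}\|_2^2\lesssim\mathcal M(T,\sigma),
$$
and (b) follows. ∎
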